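# Learning to Reposition from Station Counts: Minimax Rates for Inventory Networks with Hidden Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average-cost repositioning problem of Jiang, Jiang, and Shen (2026) when the operator sees departures, arrivals and total revenue, but not the origin–destination matrix. Their Lipschitz bandit algorithm needs only this feedback and has regret $\widetilde O(T^{1-1/(n+1)})$ on $n$ locations. We show that the minimax regret against the best base-stock policy is $\widetilde\Theta(T^{1-2/n})$ for every $n\ge6$. Identifying that policy is strictly harder than competing with it: for $n\ge5$, finding an $\epsilon$-optimal base-stock level takes $\widetilde\Theta(\epsilon^{-(n+1)/2})$ periods. The two rates differ because the noise that hides a good level can be turned into profit by repositioning lazily. The upper bounds allow arbitrary dependence between demand and routing and any linear costs. The lower bounds hold with uniform costs whenever moving a unit costs more than losing a sale.

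## 1 INTRODUCTION

An operator of shared vehicles, pallets or returnable containers must keep moving a fixed fleet to where it is needed. Learning models for this problem assume that each period reveals a routing matrix, which records where the units leaving each location went. When units are not tracked individually, the operator knows only how many left and arrived at each location.

The `LipBR` algorithm of Jiang, Jiang, and Shen (2026), henceforth JJS, has a notable feature: it never needs the routing matrix. Its cost estimates and memory points can be computed from inventory counts and total revenue. This suggests a question. *What is the best regret obtainable from counts alone, and is a curse of dimensionality then unavoidable?*

Our contributions are:

1. **Minimax Regret.** Our algorithm `LayerBR` has regret $\widetilde O(T^{1-2/\max\{n,6\}})$. For $n\ge3$, every algorithm has worst-case regret $\Omega(T^{1-2/n})$. The lower bound covers all adaptive policies, including those that never restore a base-stock level.

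2. **Competing Is Easier than Identifying.** For $n\ge5$, the minimax suboptimality of a base-stock level recommended after $T$ periods is $\widetilde\Theta(T^{-2/(n+1)})$. For $n\ge6$ this is polynomially larger than the minimax regret per period. The corresponding sample size $\epsilon^{-(n+1)/2}$ is the square root of the one that the `LipBR` bound provides.

3. **A Cost Threshold.** With uniform costs, the curse appears exactly when the repositioning cost exceeds the lost-sales cost. Otherwise counts suffice for $\widetilde O(\sqrt T)$ regret.

Our upper bound uses less feedback than JJS allow. For $n\ge3$ it is therefore incompatible with the $\Omega(T^{n/(n+1)})$ lower bound stated in their Theorem 5.3. Remark 5.4 locates the gap in that proof.

## 2 RELATED LITERATURE

**Network Inventory Management.** Benjaafar et al. (2022) study repositioning with a known distribution. Under a cost condition they establish convexity and a no-repositioning region. Jiang, Sun, and Shen (2025) observe the routing matrix and obtain $O(n^{2.5}\sqrt T)$ regret under a cost condition. They also obtain $\widetilde O(\sqrt T)$ with uncensored demand and $\widetilde O(T^{2/3})$ under an independence assumption. For general costs and count feedback, the best earlier bound we know is that of JJS. Our lazy policy uses inventory displacement as a dual variable, an idea from backpressure control (Kanoria and Qian, 2024).

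**Lipschitz Bandits and Structured Feedback.** JJS build on Kleinberg et al. (2008). Agarwal et al. (2013) and Agrawal and Jia (2022) use convexity to localize an optimum from noisy values. Astudillo and Frazier (2019) exploit vector observations that pass through a known outer function. We borrow multilevel estimation of parametric integrals from Heinrich (2001) and adaptive bisection from Birman and Solomyak (1967). Our anchor selection is a standard determinant argument (Abbasi-Yadkori et al., 2011; Valko et al., 2013).

**Tomography.** Inferring origin–destination traffic from aggregate counts goes back to Vardi (1996). Recovering a distribution from its projections underlies random coefficient regression (Hoderlein et al., 2010). Our lower bound uses perturbations that are visible from only a few directions, and embeds them in a controlled network.

## 3 MODEL

### 3.1 Problem Setup

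The dynamics are those of JJS. Let $\Delta$ be the probability simplex in $\mathbb R^n$, $n\ge2$. In period $t$ the operator moves inventory from $x_t\in\Delta$ to a target $y_t\in\Delta$. A pair $\xi_t=(d_t,P_t)$ of nonnegative demands and a row-stochastic matrix is then drawn, independently across periods, from an unknown law $\mu$. For a target $y$ and a pair $\xi$, define the departures, net outflow, next state and revenue by

$$w=\min(y,d),\qquad z=(I-P^\top)w,\qquad x'=y-z,\qquad \varrho=\sum_{i,j}l_{ij}P_{ij}w_i .$$

Repositioning costs $M(y_t-x_t)$, the value of a minimum-cost flow with unit costs $c_{ij}$. By linear programming duality,

$$M(z)=\max_{\phi\in\Phi}\langle\phi,z\rangle,\qquad \Phi=\Big\{\phi:\ \textstyle\sum_i\phi_i=0,\ \phi_j-\phi_i\le c_{ij}\text{ for all } i,j\Big\}. \tag{1}$$

We use (1) to define $M$ on all of $\mathbb R^n$. Let $\mathcal V$ be the vertex set of the polytope $\Phi$, and let $\omega=1+\max_{\Phi}|\phi|$. The coefficients $c_{ij},l_{ij}\ge0$ are fixed and known.

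**Count Feedback.** After period $t$ the learner observes only $(w_t,x_{t+1},\varrho_t)$. If $l_{ij}$ depends only on $i$, the revenue is itself a function of the counts.

### 3.2 Performance Metric

The modified cost $\widetilde C_t=M(y_t-x_t)-\varrho_t$ differs from repositioning plus lost-sales cost by a term that no policy affects. The base-stock policy $y_t\equiv S$ has expected modified cost

$$\lambda(S)=\mathbb E[M(z(S,\xi))-\varrho(S,\xi)]$$

in every period after the first. The function $\lambda$ is Lipschitz. Write $\lambda^*=\min_\Delta\lambda$ and $\operatorname{gap}(S)=\lambda(S)-\lambda^*$. Define

$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\widetilde C_t-T\lambda^*,\qquad \operatorname{ArmRegret}(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}(y_t).$$

The first quantity is within $O(1)$ of the regret in JJS. The second treats each target as a bandit arm. We also consider $\mathbb E\operatorname{gap}(\widehat S)$ for a level $\widehat S$ recommended after $T$ periods.

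**Conventions.** Let $T\ge3$ and $L=\lceil\log T\rceil$. Constants $c,C>0$ depend only on $n$ and the cost coefficients, and may change between occurrences. We write $a\lesssim b$ for $a\le CL^Cb$. "With high probability" (w.h.p.) means with failure probability at most $T^{-A}$, where $A$ can be made as large as needed by increasing the constants in the algorithm.

## 4 ALGORITHM DESIGN

To reach accuracy $r^2$, we divide $\Delta$ into $O(r^{1-n})$ cells on which $\lambda$ is nearly convex, so that a few evaluations per cell suffice. We then split the cost into smooth layers, whose means can be shared between cells, and a residual of size about $r$. The residual needs about $r^{-2}$ samples per cell, or $r^{-(n+1)}$ in total. Finally, we show that the residual's variance is on average smaller by a further factor $r$, unless a lazy policy beats $\lambda^*$.

The algorithm can run with or without *trials* of lazy policies. Put $\bar n=\max\{n,6\}$ with trials and $\bar n=\max\{n+1,6\}$ without. Let $r_0$ be the smallest power of two that is at least $T^{-1/\bar n}$. The scales $h$ and $r$ below are powers of two in $[r_0,1]$.

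### 4.1 Nearly Convex Cells

First, play each vertex $e_i$ for $\lceil CL/r_0\rceil$ periods, which reveals samples of $\min(d_i,1)$. Let $\nu$ be Lebesgue measure on $[0,1]$ plus these $n$ empirical distributions.

Starting from $[0,1]$, bisect every interval $I$ with $|I|\,\nu(I^\circ)>h^2$ until none remains. The *cells* $\mathcal Q_h$ are those products of $n$ resulting closed intervals whose interiors meet $\Delta$. Let $\ell_Q$ be the shortest side of a cell $Q$.

For each $\xi$, let $\mathcal H(\xi)$ consist of the following hyperplanes of the affine hull of $\Delta$:

- the hyperplanes $\{y_i=0\}$ and $\{y_i=d_i\}$;
- the zero sets of the nonconstant functions $\langle v-v',(I-P^\top)w\rangle$, where $v,v'\in\mathcal V$ and $w$ ranges over the $2^n$ affine maps with $w_i\in\{y_i,d_i\}$.

There are at most $C$ such hyperplanes. On a ball in $\Delta$ that misses all of them, $z$, $M(z)$ and $\varrho$ are affine in $y$. Let $\kappa(S,\ell)$ be the probability that the ball of radius $2\omega\ell$ about $S$, taken in the affine hull, meets a member of $\mathcal H(\xi)$.

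**Lemma 4.1 (Cells).** *W.h.p. the following hold for every $h$.*

*(a) $\mathcal Q_h$ covers $\Delta$, refines the coarser collections, and has at most $Ch^{1-n}$ cells, all with sides at most $h$.*

*(b) Each side $I$ satisfies $|I|\,\mathbb P(d_i\in I^\circ)\le3h^2$ for all $i$. On each $Q\cap\Delta$, the function $\lambda$ is within $Ch^2$ of a continuous convex function $\lambda_Q$ with $|\lambda_Q|\le C$.*

*(c) We have $\sum_Q1/\ell_Q\lesssim h^{-n}$. For any points $S_Q\in Q\cap\Delta$, we have $\sum_Q\kappa(S_Q,\ell_Q)\lesssim h^{2-n}$.*

We work on this event from now on. Within a cell we use nested ternary search.

**Lemma 4.2 (Search).** *There is $J=O(L)$ such that the following holds with $\eta=(3J+2)^{1-n}/100$. Let $F\ge r_0^2/2$ be continuous and convex on $Q\cap\Delta$, with oscillation at most $C$. Suppose each query of $F$ is answered within a factor $e^{\pm\eta}$. Then $(2J+2)^{n-1}$ adaptive queries suffice to select a queried point whose answer is within a factor $e^{\pm0.01}$ of $\min F$.*

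### 4.2 Cost Layers

For $v\in\mathcal V$, put $R_v(z)=M(z)-\langle v,z\rangle\ge0$, and define

$$p_{h,v}(y)=\mathbb E\min\{R_v(z(y,\xi))/h,\,1\},\qquad p_h(y)=\min_{v\in\mathcal V}p_{h,v}(y).$$

The *reversal rate* $p_h(y)$ is small when a single price vector $v$ is dual optimal for almost all flows. It is nonincreasing in $h$. With $\zeta$ a standard Gaussian vector, define the smoothed cost

$$G_{h,v}(z)=\langle v,z\rangle+\mathbb E\big(R_v(z+h\zeta)-Lh\big)^+ .$$

**Lemma 4.3 (Smoothing).** *We have $|M-G_{h,v}|\le CLh$ everywhere. At any target $y$, $\mathbb E(M(z)-G_{h,v}(z))^2\lesssim h^2(p_{h,v}(y)+T^{-2})$.*

For any choice of vertices $v_h$, the cost telescopes:

$$M(z)-\varrho=\underbrace{M(z)-G_{r,v_r}(z)}_{\text{residual}}+\sum_{r\le h<1}\underbrace{\big(G_{h,v_h}(z)-G_{2h,v_{2h}}(z)\big)}_{\text{layer of scale }h}+\underbrace{G_{1,v_1}(z)-\varrho}_{\text{layer of scale }1}. \tag{2}$$

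Every term is observable from count feedback. Censoring prevents the mean of a layer from being smooth in $y$, but a few points per cell still nearly determine it.

**Lemma 4.4 (Anchors).** *Let $Y$ be a layer of scale $h$ with fixed vertices. Let $Q\in\mathcal Q_h$ and $\delta\in[r_0^2,1]$, and let $X'\subset Q\cap\Delta$ have at most $CT$ points. Without knowing $\mu$, one can compute anchors $A\subset X'$ with $|A|\lesssim1+h^2/\delta$, and weights $\beta_a(y)$, such that for all $y\in X'$,*

$$\sum_{a\in A}\beta_a(y)^2\le1,\qquad \Big|\mathbb EY(y,\xi)-\sum_{a\in A}\beta_a(y)\,\mathbb EY(a,\xi)\Big|\lesssim\delta .$$

### 4.3 Lazy Repositioning

Suppose $S-\ell\Phi\subset\Delta$. The policy `Lazy`$(S,\ell)$ starts from $\phi_1=0$ and uses

$$y_t=S-\ell\phi_t,\qquad \phi_{t+1}=\Pi_\Phi(\phi_t+z_t/\ell),$$

where $\Pi_\Phi$ is Euclidean projection. It moves nothing while the inventory stays in $S-\ell\Phi$, so opposing flows can cancel for free.

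**Lemma 4.5 (Reversals Are Profitable).** *There is a constant $C_0$ such that, whenever $\epsilon>0$, $\ell\in(0,1]$ and*

$$p_\ell(S)>C_0\Big(\kappa(S,\ell)+\frac{\operatorname{gap}(S)+\epsilon}{\ell}\Big), \tag{3}$$

*the policy `Lazy`$(S,\ell)$ is feasible. Moreover, w.h.p. its modified cost over its first $j$ periods is at most $j(\lambda^*-2\epsilon)+C\sqrt{TL}$ for all $j\le T$.*

### 4.4 LayerBR Algorithm

Algorithm 1 estimates $\lambda$ on a set $X$ that has at most one point for each cell of $\mathcal Q_r$. Each point is assigned to its cell and to that cell's ancestors. Algorithm 2 supplies $r$, $\epsilon$ and an estimate $\widehat\lambda$ of $\lambda^*$. Play stops as soon as period $T$ ends.

**Algorithm 1** `Evaluate`$(X,\delta)$, for $r^2\le\delta\le r$

1. *Pilot.* Play each $y\in X$ for $\lceil CLr/\delta\rceil$ periods, and form the empirical means $\bar p_{h,v}(y)$ for $h\ge r$. Let $v_h(y)$ minimize over $v$, and put $\widehat p_h(y)=\bar p_{h,v_h(y)}(y)+\delta/r$. In each $Q\in\mathcal Q_h$ that has assigned points, let $S_Q$ maximize $\widehat p_h$ among them.
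2. *Trials, if enabled.* For each $h\ge r$, draw $\lceil CL\rceil$ cells independently, with probabilities proportional to $\widehat p_h(S_Q)$. For each draw, run `Lazy`$(S_Q,\ell_Q)$ if it is feasible. Abandon it when its modified cost over its first $j$ periods exceeds $j(\widehat\lambda-\epsilon)+C\sqrt{TL}$.
3. *Layers.* For each $h\ge r$, group the points by their cell in $\mathcal Q_h$ and by the vertices appearing in layer $h$ of (2). Choose anchors in each group by Lemma 4.4. At anchor $a$, average the layer over $\lceil h^2\widehat p_h(a)/\delta^2\rceil$ fresh periods, or over $\lceil\delta^{-2}\rceil$ periods if $h=1$. Extend to the group using the weights.
4. *Residual.* At each $y\in X$, average the residual over $\lceil r^2\widehat p_r(y)/\delta^2\rceil$ fresh periods. Add the layer estimates.
5. Return the pointwise median of $\lceil CL\rceil$ independent repetitions of Steps 3–4.

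The pilot is collected in one short tour of $X$, and all samples for Steps 3–5 in another. Appendix C shows that the error is at most $\Gamma\delta$, for a known factor $1\le\Gamma\lesssim1$. Set $\Lambda=C\Gamma/\eta$ with $C$ sufficiently large.

**Algorithm 2** `LayerBR`: Layered Bandit Repositioning

1. Build the cells. Set $\widehat\lambda=0$ and activate all of $\mathcal Q_1$.
2. For $r=1,\frac12,\dots,r_0$, put $\epsilon=\Lambda r^2$ and $f=\lambda-\widehat\lambda+2\epsilon$, and do the following.
   - Run the search of Lemma 4.2 on all active cells in parallel.
   - In each search round, let $X$ be the current queries. For $\delta=r,r/2,\dots,r^2$, call `Evaluate`$(X,\delta)$ to obtain estimates $\widehat f$ of $f$. Answer each query that has $\widehat f(y)\ge2\Gamma\delta/\eta$ with $\widehat f(y)$, and remove it from $X$.
   - Let $m_Q$ be the answer selected in cell $Q$. Replace $\widehat\lambda$ by $\widehat\lambda-2\epsilon+\min_Qm_Q$. If $r>r_0$, the next active cells are the members of $\mathcal Q_{r/2}$ inside cells with $m_Q\le4\epsilon$.
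3. For the remaining periods, play the selected point of the last phase that has the smallest $m_Q$.

## 5 REGRET ANALYSIS

### 5.1 Regret Upper Bound

**Theorem 5.1.** *Fix $n\ge2$ and any cost coefficients. The following hold under count feedback, uniformly over $\mu$.*

*(a) With trials, `LayerBR` has $\operatorname{Regret}(T)\lesssim T^{1-2/\max\{n,6\}}$.*

*(b) Without trials, it has $\operatorname{ArmRegret}(T)\lesssim T^{1-2/\max\{n+1,6\}}$. Hence a uniformly chosen past target $\widehat S$ satisfies $\mathbb E\operatorname{gap}(\widehat S)\lesssim T^{-2/\max\{n+1,6\}}$.*

*Proof Sketch.* Sampling effort is governed by the total reversal rate of the cells. If that total is large, Lemmas 4.1(c) and 4.5 show that some trial is never abandoned. Otherwise phase $r$ costs $\lesssim r^{2-\bar n}$. The final commitment costs $\lesssim Tr_0^2$, and $r_0$ balances the two. Appendix C gives the full proof. □

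### 5.2 Regret Lower Bound

**Theorem 5.2.** *Let $n\ge3$, let $c_{ij}=1$ for $i\ne j$, and let $l_{ij}=l\in(0,1)$. For all sufficiently large $T$ and every algorithm with count feedback:*

*(a) some $\mu$ with demands in $[0,1]$ gives $\operatorname{Regret}(T)\ge cT^{1-2/n}$;*

*(b) some such $\mu$ gives $\mathbb E\operatorname{gap}(\widehat S)\ge cT^{-2/(n+1)}$. Consequently, the worst-case arm regret is at least $cT^{1-2/(n+1)}$.*

The proof, in Appendix D, makes $\lambda$ flat on a region. It then perturbs the routing law to create a dip of radius $r$ and depth $r^2$, which is nearly invisible from distant targets. Other periods mask the perturbation, so that even nearby targets collect only $O(r^2)$ information per period.

For (b), the dip can lie in a region of dimension $n-1$. For (a), the learner must also be prevented from profiting by laziness. We do this by pinning one coordinate, which leaves dimension $n-2$. Theorem 5.1(a) shows that for $n\ge6$ this loss of one dimension is unavoidable.

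**Remark 5.3 (Both features of the hard instances matter).** First, suppose $l_{ij}\ge c_{ji}$ for all $i,j$. Then $M((I-P^\top)w)-\varrho$ is convex and nonincreasing in $w$, so $\lambda$ is convex. This is the mechanism behind the cost conditions in earlier work. Run the phases of Algorithm 2 with $\Delta$ as the only cell, with plain sample means in place of Algorithm 1, and with $\delta$ starting from $1$. The argument of Appendix C gives a cost $\lesssim r^{-2}$ per phase, so stopping at $r\asymp T^{-1/4}$ gives regret $\lesssim\sqrt T$.

Second, the hard instances differ only in periods with $d=\mathbf 1$, and these periods can be recognized from $P_t$. A learner who knew the family and saw $P_t$ would have a sample of the unknown part of $\lambda$ at every target in every period. Empirical minimization over a $1/T$-net in doubling epochs would then have regret $\lesssim\sqrt T$.

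**Remark 5.4 (The lower bound of JJS).** The last step in the proof of their Lemma D.2 bounds the indicator of $\{|y_i-\theta_i|\le\gamma r\}$ by that of $\{\|y-\theta\|_1\le\gamma r\}$. The inclusion between these events goes the other way. This does not affect their upper bound.

## 6 CONCLUSION

With count feedback, the minimax regret is $\widetilde\Theta(T^{1-2/n})$ for $n\ge6$. The best base-stock level can be identified at rate $\widetilde\Theta(T^{-2/(n+1)})$ for $n\ge5$. For smaller networks our bounds do not match. The results concern fixed $n$: the constants and the powers of $\log T$ grow with $n$, and we make no claim of computational efficiency. Determining the small-network exponents, and the rate against the optimal dynamic policy under count feedback, are natural next steps.

# Supplementary Materials

## A Proofs of Geometric Lemmas

### A.1 Proof of Lemma 4.1

*(a)* The measure $\nu$ has mass $n+1$ and dominates Lebesgue measure. The final intervals therefore have lengths between $h^2/(2n+2)$ and $h$. At most $(n+1)\ell/h^2$ intervals of length $\ell$ are bisected, so at most $C\min\{1/\ell,\ell/h^2\}$ final intervals have length $\ell$. Summing over dyadic $\ell$ gives at most $C/h$ intervals.

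An arrangement of $N$ hyperplanes in $\mathbb R^j$ has $O(N^j)$ regions. Hence

$$\text{an affine subspace of dimension $j$ meets the interiors of at most $Ch^{-j}$ grid boxes.} \tag{4}$$

Taking $j=n-1$ bounds the number of cells. The cells cover $\Delta$ because the points lying on no grid hyperplane are dense in $\Delta$. For the same reason, the finer cells inside $Q$ cover $Q\cap\Delta$. Refinement is immediate from the bisection rule.

*(b)* Apply Chernoff's inequality and a union bound over dyadic intervals of length at least $r_0^2/(2n+2)$. W.h.p. all of them satisfy $\mathbb P(d_i\in I^\circ)\le2\nu(I^\circ)+r_0$. Multiplying by $|I|\le h$ gives the first claim.

On $Q=\prod_iI_i$, replace $y_i\mapsto\min(y_i,d_i)$ by its chord on $I_i$. This changes it by at most $|I_i|\mathbb 1\{d_i\in I_i^\circ\}$, so the expected cost changes by at most $Ch^2$. The resulting cost is a convex function of an affine map of $y$. Its expectation is the required $\lambda_Q$.

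*(c)* Fix an affine subspace $H$ of dimension $n-2$ and a length $\ell$. Suppose $\ell_Q=\ell$ and $Q$ is within distance $C\ell$ of $H$. Then $Q$ contains a cube of side $\ell$ within that distance of $H$. So $Q^\circ$ meets one of the boundedly many translates $H+u$, with $u\in(\ell/2)\mathbb Z^n$ and $|u|\le C'\ell$. By (4), there are at most $Ch^{2-n}$ such cells.

Apply this to each member of $\mathcal H(\xi)$ and each of the $O(L)$ possible lengths, then take expectations. This proves the bound on $\sum_Q\kappa(S_Q,\ell_Q)$.

Next, consider the cells whose shortest side is a given interval $[a,a+\ell]$ in coordinate $i$. They lie within $2\ell$ of $\{y_i=a,\ \sum_jy_j=1\}$, so there are at most $Ch^{2-n}$ of them. Therefore

$$\sum_Q1/\ell_Q\le Ch^{2-n}\sum_I1/|I|\le CLh^{-n},$$

where we used that at most $C\ell/h^2$ intervals have length $\ell$. □

### A.2 Proof of Lemma 4.2

First consider one dimension, with answers accurate to a factor $e^{\pm\eta'}$, where $\eta\le\eta'\le0.01$. Query the trisection points $a<b$. If the answer at $a$ is no larger than that at $b$, discard the right third; otherwise discard the left third.

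In the first case $F(a)\le e^{2\eta'}F(b)$. By convexity, every discarded $x$ satisfies

$$F(x)\ge(2-e^{2\eta'})F(b)\ge e^{-3\eta'}F(b).$$

The second case is symmetric. So each step increases the minimum by a factor of at most $e^{3\eta'}$.

After $J$ steps, query both endpoints and select the smaller answer. Start at the minimizer on the final interval and move toward the farther end of the original interval. By convexity, $F$ has increased by at most $2C(2/3)^J$ on reaching an endpoint of the final interval. For a suitable $J=O(L)$ this is at most $\eta\min F$. The selected answer is thus within a factor $e^{\pm(3J+2)\eta'}$ of $\min F$, after $2J+2$ queries.

Now parametrize $Q\cap\Delta$ by $n-1$ coordinates. Partial minimization preserves convexity and the stated bounds, so the procedure can be nested. Each level multiplies the logarithmic error by $3J+2$ and the number of queries by $2J+2$. □

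## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 4.3

The function $R_v$ is nonnegative and $2\omega$-Lipschitz, which gives $|M-G_{h,v}|\le CLh$. If $R_v(z)\le h$, a Gaussian tail bound gives

$$0\le\mathbb E\big(R_v(z+h\zeta)-Lh\big)^+\le h\,\mathbb E(1+2\omega|\zeta|-L)^+\le Ch/T .$$

Hence $|M-G_{h,v}|\le CL\min\{R_v,h\}+Ch/T$ everywhere. Square this and use $\min\{R_v,h\}^2\le h\min\{R_v,h\}$. □

### B.2 Proof of Lemma 4.4

**Step 1: Power series.** The function $G_{h,v}$ is a $C$-Lipschitz function convolved with a Gaussian of standard deviation $h$. Split that Gaussian into $j$ equal factors. Place one derivative on the Lipschitz function and each remaining derivative on its own factor. This bounds every $j$th derivative in unit directions by $Ch(\sqrt j/h)^j$, for $j\ge1$.

For fixed $P$, view $Y$ as a function of $w$, and expand it about $w^0\in[0,1]^n$:

$$Y=\sum_{\alpha\in\mathbb N^n}a_\alpha\big((w-w^0)/h\big)^\alpha .$$

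Here $|a_0|\lesssim1$. For $j=|\alpha|\ge1$ we have $|a_\alpha|\le Ch(2\sqrt j)^j/\alpha!\le C'h\,8^{-j}$. The derivative bounds also show that the series converges to $Y$.

Write $Q=\prod_i[q_i,q_i+\ell_i]$ and $y_i=q_i+\ell_is_i$, and take $w^0=\min(q,d)$. Then $w_i-w_i^0=\ell_i\min(s_i,t_i)$, where $t_i$ is $(d_i-q_i)/\ell_i$ clipped to $[0,1]$. The term indexed by $\alpha$ is

$$a_\alpha\prod_i(\ell_i/h)^{\alpha_i}\min(s_i,t_i)^{\alpha_i}.$$

**Step 2: Regular and irregular terms.** Call this term *regular* if $t_i\in\{0,1\}$ whenever $\alpha_i\ge1$. It is then a multiple of $s^\alpha$. The regular terms have total expectation $\sum_\alpha b_\alpha s^\alpha$, with $|b_\alpha|\lesssim8^{-|\alpha|}$.

An irregular term has some $i$ with $\alpha_i\ge1$ and $d_i\in(q_i,q_i+\ell_i)$, and so it carries a factor $\ell_i/h$. Integrating by parts twice shows that the $k$th cosine coefficient of $s\mapsto\min(s,t)^j$ on $[0,1]$ is at most $C(1+j)(1+k)^{-2}$ in absolute value.

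For $k\in\mathbb N^n$, put $[k]=\prod_i(1+k_i)$ and $\chi_k(s)=\prod_i\cos(\pi k_is_i)$. The irregular terms have total expectation $\sum_k\gamma_k\chi_k(s)$, where Lemma 4.1(b) gives

$$|\gamma_k|\le C[k]^{-2}\sum_i\ell_i\,\mathbb P\big(d_i\in(q_i,q_i+\ell_i)\big)\le Ch^2[k]^{-2}.$$

All these series converge absolutely.

Let $\varphi(y)$ be the square-summable vector with coordinates $2^{-|\alpha|}s^\alpha$ and $h^2[k]^{-3/2+1/L}\chi_k(s)$. It does not depend on $\mu$, and $|\varphi(y)|\le C$. Since $\sum_k[k]^{-1-1/L}\le(1+L)^n$, we have shown that

$$\mathbb EY(y,\xi)=\langle\theta,\varphi(y)\rangle\quad\text{for some $\theta$ with }|\theta|\lesssim1 .$$

Call the coordinates with $|\alpha|\le CL$ or $[k]\le K$ the *head*. The other coordinates have squared norm at most $\delta^2/4+h^4K^{-2+3/L}(1+L)^n$. For a suitable $K\lesssim1+h^2/\delta$, this is at most $\delta^2/2$. The head then has $D\le CL^n+K(1+\log K)^{n-1}\lesssim1+h^2/\delta$ coordinates.

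**Step 3: Anchors.** Start with $A=\emptyset$, and write $\Sigma=\delta^2I+\sum_{a\in A}\varphi(a)\varphi(a)^\top$. While some $y\in X'$ has $\varphi(y)^\top\Sigma^{-1}\varphi(y)>1$, add it to $A$. A point already in $A$ never qualifies, and each addition at least doubles $\det(\Sigma/\delta^2)$.

Split the Gram matrix of the anchors into its head and tail parts. The head part has rank at most $D$, and the tail part has trace at most $|A|\delta^2/2$. Hence

$$|A|\log2\le\log\det(\Sigma/\delta^2)\le D\log(1+C|A|/\delta^2)+|A|/2 .$$

Since $\log2>1/2$ and $|A|\le CT$, this gives $|A|\lesssim D$.

Put $\beta_a(y)=\varphi(a)^\top\Sigma^{-1}\varphi(y)$. At termination, $\sum_a\beta_a(y)^2\le\varphi(y)^\top\Sigma^{-1}\varphi(y)\le1$. Moreover,

$$\varphi(y)-\sum_a\beta_a(y)\varphi(a)=\delta^2\Sigma^{-1}\varphi(y)$$

has norm at most $\delta$. Taking the inner product with $\theta$ finishes the proof. □

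### B.3 Proof of Lemma 4.5

Take $C_0\ge1$. Then (3) implies $\kappa:=\kappa(S,\ell)<1$. The ball of radius $2\omega\ell$ about $S$ therefore misses the facets of $\Delta$, and the policy is feasible.

**Step 1: An amortized identity.** The next repositioning move is $y_{t+1}-x_{t+1}=z_t-\ell(\phi_{t+1}-\phi_t)$. By the definition of projection, this vector lies in the normal cone of $\Phi$ at $\phi_{t+1}$. So $\phi_{t+1}$ attains the maximum in (1), and

$$M(y_{t+1}-x_{t+1})=M(z_t)-\sigma_t-\tfrac\ell2\big(|\phi_{t+1}|^2-|\phi_t|^2\big), \tag{5}$$

where the saving is

$$\sigma_t=M(z_t)-\langle\phi_{t+1},z_t\rangle+\tfrac\ell2|\phi_{t+1}-\phi_t|^2 .$$

**Step 2: The saving.** Triangulate $\Phi$ using its vertices. This gives continuous barycentric coordinates $b_v(\phi)$. For each $\phi$, choose a vertex $v(\phi)$ with $b_{v(\phi)}(\phi)\ge1/n$. By uniform continuity, there is $\gamma>0$ such that $|\phi'-\phi|\le\gamma$ implies $b_{v(\phi)}(\phi')\ge1/(2n)$.

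If $|\phi_{t+1}-\phi_t|\le\gamma$, then $\sigma_t\ge\sum_vb_v(\phi_{t+1})R_v(z_t)\ge R_{v(\phi_t)}(z_t)/(2n)$. Otherwise $\sigma_t\ge\ell\gamma^2/2$. In both cases,

$$\sigma_t\ge c_0\min\{R_{v(\phi_t)}(z_t),\ell\}$$

for a constant $c_0>0$.

**Step 3: Comparison with $S$.** Condition on the past, and put $y=y_t$ and $v=v(\phi_t)$. The points $y$, $2S-y$ and $2y-S$ lie in the ball. With probability $1-\kappa$, the functions $z$, $M(z)$ and $\varrho$ are affine on it. They are always Lipschitz. Therefore $\lambda(y)+\lambda(2S-y)\le2\lambda(S)+C\ell\kappa$, which implies

$$\lambda(y)\le\lambda^*+2\operatorname{gap}(S)+C\ell\kappa .$$

On the same event, nonnegativity of $R_v$ gives

$$R_v(z(S))\le R_v(z(S))+R_v(z(2y-S))=2R_v(z(y)).$$

Hence $\mathbb E\min\{R_v(z(y)),\ell\}\ge\ell(p_\ell(S)-\kappa)/2$.

Thus the bounded variable $M(z_t)-\varrho_t-c_0\min\{R_v(z_t),\ell\}$ has conditional mean at most

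$$\lambda^*+2\operatorname{gap}(S)+C\ell\kappa-c_0\ell\,p_\ell(S)/2 .$$

By (3), this is at most $\lambda^*-2\epsilon$ when $C_0$ is large enough. Sum (5), where the last term telescopes, and apply the Azuma–Hoeffding inequality with a union bound over $j$. □

## C Proof of Regret Upper Bound

*Proof of Theorem 5.1.* Steps 1–3 analyze one call of Algorithm 1. They assume that $|\widehat\lambda-\lambda^*|\le\epsilon$ and that $\operatorname{gap}(y)\lesssim\delta$ on $X$. Step 4 verifies these assumptions.

**Step 1: Accuracy.** By Chernoff's inequality, w.h.p. the pilot satisfies

$$p_{h,v_h(y)}(y)\le2\widehat p_h(y),\qquad \widehat p_h(y)\le2p_h(y)+2\delta/r \tag{6}$$

for all $y$ and $h$. Also, $\widehat p_h$ is nonincreasing in $h$ and lies in $[\delta/r,2]$.

By Lemma 4.3, the residual at $y$ has second moment $\lesssim r^2\widehat p_r(y)$. A layer of scale $h<1$ at anchor $a$ has second moment $\lesssim h^2\widehat p_h(a)$. The top layer is $\lesssim1$ in absolute value. So every sample average in the algorithm has variance $\lesssim\delta^2$.

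Given the pilot, the anchors are fixed and these averages are independent. By Lemma 4.4 and (2), one repetition has root mean square error $\lesssim\delta$ at every point. Chebyshev's inequality and the median give error at most $\Gamma\delta$ throughout $X$, w.h.p., for some $\Gamma\lesssim1$. The factor $\Gamma$ does not depend on $\Lambda$.

**Step 2: Trials.** Since $\widehat\lambda-\epsilon\le\lambda^*$, the stopping rule ensures that a trial lasting $j$ periods costs at most $j\lambda^*+C\sqrt{TL}$.

Call a cell *profitable* if $(S_Q,\ell_Q)$ satisfies (3). Since $\lambda^*-2\epsilon\le\widehat\lambda-\epsilon$, Lemma 4.5 shows that w.h.p. a trial in a profitable cell is never abandoned.

Put $W_h=\sum_{Q\in\mathcal Q_h}\widehat p_h(S_Q)$, where the sum is over cells with assigned points. Recall that $\ell_Q\le h$ and $\epsilon\lesssim\delta$. By (6), an unprofitable cell satisfies

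$$\widehat p_h(S_Q)\le2p_{\ell_Q}(S_Q)+2\delta/r\lesssim\kappa(S_Q,\ell_Q)+\delta/\ell_Q+\delta/r .$$

By Lemma 4.1, the total weight of the unprofitable cells is at most some

$$\overline W_h\lesssim h^{2-n}+\delta h^{-n}+h^{1-n}\delta/r\lesssim h^{2-n}\delta/r^2 .$$

If $W_h>2\overline W_h$, each draw is profitable with probability at least $1/2$. In that case, w.h.p. the horizon ends during the trials. So whenever the layers are sampled, we may assume for all $h\ge r$ that

$$W_h\lesssim h^{2-n}\delta/r^2\ \text{ with trials},\qquad W_h\lesssim h^{1-n}\ \text{ without trials}. \tag{7}$$

The second bound is simply the number of cells.

**Step 3: Sampling cost.** The pilot's total gap is $\lesssim\delta\,|X|\,r/\delta\lesssim r^{2-n}$.

For the remaining samples, $h^2\widehat p_h/\delta^2\ge r/\delta\ge1$, so rounding up changes only constants. Also, $1+h^2/\delta\le2h^2/r^2$. The residual uses $\lesssim r^2W_r/\delta^2$ periods and the top layer uses $\lesssim\delta^{-3}$. The total gap of the layer and residual samples is therefore

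$$\lesssim\delta\Big(\delta^{-3}+\sum_{h\ge r}\frac{h^2}{r^2}\cdot\frac{h^2W_h}{\delta^2}\Big).$$

By (7), this is $\lesssim r^{-4}\sum_hh^{6-n}$ with trials, and $\lesssim r^{-4}\sum_hh^{5-n}$ without. Both are $\lesssim r^{2-\bar n}$.

To tour $X$, snake through the mesh-$r$ grid in $n-1$ coordinates, making a detour to each point. The tour has length at most $Cr(r^{1-n}+|X|)\le Cr^{2-n}$.

**Step 4: Phases.** We show by induction that three statements hold at the start of phase $r$:

- $|\widehat\lambda-\lambda^*|\le\epsilon$;
- some active cell contains a minimizer of $\lambda$;
- every point of $\Delta$ in an active cell has gap $\lesssim r$.

They hold for $r=1$ because $\Lambda$ is large. The first statement gives $\operatorname{gap}+\epsilon\le f\le\operatorname{gap}+3\epsilon$.

Every query is answered by the time $\delta=r^2$, because then $\widehat f\ge\epsilon-\Gamma r^2\ge2\Gamma r^2/\eta$. Each answer satisfies $|\widehat f-f|\le\eta\widehat f/2$. A query that reaches a level $\delta<r$ was not answered at level $2\delta$, so its gap is at most $4\Gamma\delta/\eta+2\Gamma\delta\lesssim\delta$. At $\delta=r$ the same conclusion follows from the third statement. The assumptions of Steps 1–3 therefore hold.

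The convex function $F=\lambda_Q-\widehat\lambda+2\epsilon$ differs from $f$ by at most $Cr^2\le\eta\epsilon/4$. So the answers are within a factor $e^{\pm\eta}$ of $F$. By Lemma 4.2, $m_Q$ is within a factor $e^{\pm0.02}$ of $\min_{Q\cap\Delta}f$.

Since $\min_\Delta f\le3\epsilon$, the updated $\widehat\lambda$ has error at most $3\epsilon(e^{0.02}-1)\le\epsilon/4$, and a cell containing a minimizer survives. Points in surviving cells have gap at most $5\epsilon+Cr\lesssim r$. This completes the induction. The best selected point has gap at most $4\epsilon$.

**Step 5: Summation.** Subadditivity gives $M(y_{t+1}-x_{t+1})\le M(z_t)+C|y_{t+1}-y_t|$. So on each stretch of periods outside the trials, the modified cost is at most $\sum_t(M(z_t)-\varrho_t)$, plus $C$ times the path length, plus $C$. Whether a period belongs to a trial is decided before $\xi_t$ is drawn. Taking expectations therefore replaces $M(z_t)-\varrho_t$ by $\lambda(y_t)$.

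The numbers of phases, calls and trials are all $\lesssim1$. Building the cells costs $\lesssim1/r_0$, and failure events contribute $O(1)$. In total,

$$\operatorname{Regret}(T)\lesssim r_0^{-1}+\sqrt T+r_0^{2-\bar n}+Tr_0^2\lesssim T^{1-2/\bar n}.$$

Without trials, the same sum bounds the arm regret. □

## D Proof of Regret Lower Bound

*Proof of Theorem 5.2.* Here $M(y-x)=\sum_i(x_i-y_i)^+$ and $\varrho=l\sum_iw_i$. We treat both parts together, with the following choices.

| Part | Free coordinates $\mathcal J$ | Vector $q$ | Set $\mathcal K$ |
|---|---|---|---|
| (a) | $\{3,\dots,n\}$ | $\frac14\mathbf 1$ | $\{\frac14\}$ |
| (b) | $\{1,3,\dots,n\}$ | $e_1$ | $[\frac3{16},\frac5{16}]$ |

Put $k=|\mathcal J|$, $\bar y=(y_i)_{i\in\mathcal J}$ and $m(y)=\langle q,y\rangle$. Thus $m(y)=1/4$ in part (a), and $m(y)=y_1$ in part (b). In both parts, $m(y)=y_1$ when $y_1\in\mathcal K$. Let $r\le1/32$ be a power of two. All constants below are independent of $r$.

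**Step 1: A proxy cost.** Define

$$g(y,\xi)=x_2'-y_2+(x_1'-m(y))^+-(y_1-m(y))^+-\varrho .$$

Then $g\le M(y-x')-\varrho$. Equality holds when

$$y_1\in\mathcal K,\qquad x_2'\ge y_2,\qquad x_i'\le y_i\ \text{ for all } i\ge3. \tag{8}$$

In part (a), $g=H(x')-H(y)-\varrho$, where $H(x)=x_2+(x_1-\frac14)^+\in[0,1]$. Since $M(y_t-x_t)\ge H(x_t)-H(y_t)$, *every* policy satisfies

$$\sum_{t=1}^T\widetilde C_t\ge\sum_{t=1}^Tg(y_t,\xi_t)-1. \tag{9}$$

**Step 2: A flat base instance.** We mix three kinds of period. In the first two, $d=\mathbf 1$ and row $i$ of $P$ is $p_ie_1+(1-p_i)e_2$. The next state is then $(a,1-a,0,\dots,0)$, where $a=\langle p,y\rangle$.

- *Signal periods.* Draw $u$ uniformly from $[\frac18,\frac38]$. Independently, draw i.i.d. variables $(v_i)_{i\in\mathcal J}$ from a fixed smooth symmetric density supported in $[-\frac1{32n},\frac1{32n}]$, with variance $\sigma^2$. Set $p_i=u+v_i$ for $i\in\mathcal J$, and $p_i=u$ otherwise. Then $a=u+\langle v,\bar y\rangle\in[\frac1{16},\frac7{16}]$.
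- *Masking periods.* Draw $u$ uniformly from $[0,\frac12]$. Independently, draw $\tau\in\{r,2r,4r,\dots,1\}$ with probability proportional to $1/\tau$. Set $p=(1-\tau)q+\tau u\mathbf 1$. Then $a=(1-\tau)m(y)+\tau u$.
- *Balancing periods.* Here $d=ue_i$ for some $u\in[0,1]$. Either $P=I$, which gives $g=-l\min(y_i,u)$, or $i\in\mathcal J$ and every row of $P$ is $e_2$, which gives $g=(1-l)\min(y_i,u)$.

In signal and masking periods,

$$g=y_1+\sum_{i\ge3}y_i-a+(a-m(y))^+-(y_1-m(y))^+-l .$$

This formula defines a function of $(y_1,y_3,\dots,y_n)\in[0,1]^{n-1}$ that is $C$-Lipschitz in $y_1$. For $y_1\in\mathcal K$, direct integration gives

$$\mathbb E(a-y_1)^+=\begin{cases}2(\frac38-y_1)^2+2\sigma^2|\bar y|^2&\text{in signal periods},\\[2pt] (\frac12-y_1)^2\,\mathbb E\tau&\text{in masking periods}.\end{cases}$$

So when $y_1\in\mathcal K$, the sum of the two expected proxies equals $\sum_{i\in\mathcal J}f_i(y_i)$, for quadratic polynomials $f_i$ with bounded coefficients. At every $y$, the sum is at least $\sum_if_i(y_i)-C_1\operatorname{dist}(y_1,\mathcal K)$ for some constant $C_1$.

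Write $\mathcal K=[k_-,k_+]$. On $\Delta$ we have the identities

$$f_i(y_i)=f_i(0)+f_i'(1)\min(y_i,1)-\int_0^1f_i''(u)\min(y_i,u)\,du,$$

$$\operatorname{dist}(y_1,\mathcal K)=1+k_--\min(y_1,k_-)-\min(y_1,k_+)-\sum_{i\ne1}\min(y_i,1).$$

Because $0<l<1$, balancing periods supply $\min(y_i,u)$ with either sign for $i\in\mathcal J$, and with a negative sign for every $i$. Hence there is a nonnegative measure on balancing periods, of mass at most $C$, whose integrated proxy equals $-\sum_if_i(y_i)+C_1\operatorname{dist}(y_1,\mathcal K)$ plus a constant.

Add this measure to the signal and masking laws, and divide by the total mass $Z\in[2,C]$. The resulting law $\mu_0$ satisfies, for some number $g_0$,

$$\mathbb E_0\,g(y,\xi)\ge g_0\ \text{ for all }y\in\Delta,\quad\text{with equality if }y_1\in\mathcal K. \tag{10}$$

**Step 3: Hidden dips.** Let $\mathcal S$ consist of the points $s\in\Delta$ with $\bar s\in r\mathbb Z^k$, $s_1\in\mathcal K$, and $s_i\in[\frac1{3(n-2)},\frac2{3(n-2)}]$ for all $i\ge3$. For small $r$ we have $|\mathcal S|\ge cr^{-k}$. At each such target, $s_2\le\frac12$ and $a\le\frac12$. So (8) holds in every kind of period.

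On $[-1,1]$, subtract from $t^+$ its $L^2$ projection onto the polynomials of degree at most $k+1$. Multiply by a small negative constant and extend by zero. This gives a function $\psi$ with

$$|\psi|\le1,\qquad \int\psi(t)t^j\,dt=0\ \ (0\le j\le k+1),\qquad \int\psi(t)t^+dt<0 .$$

Define $\mu_s$ by multiplying the density of $(u,v)$ in signal periods by

$$1+\psi\big((u+\langle v,\bar s\rangle-s_1)/r\big).$$

For each $v$, the perturbation is supported in $u\in[\frac18,\frac38]$ and integrates to zero. So $\mu_s$ is a probability law.

At target $y$, put $b=(\bar y-\bar s)/r$ and $B=B_s(y)=1+|b|$. The signal density of $a$ changes by

$$D(a)=4\,\mathbb E_v\,\psi\big((a-s_1)/r-\langle v,b\rangle\big).$$

This function has integral zero. It vanishes unless $|a-s_1|\le rB$ and $a\in[\frac1{16},\frac7{16}]$.

For $|b|\ge1$, the variable $\langle v,b/|b|\rangle$ has a density $\chi$ whose derivatives are bounded uniformly in the direction of $b$. We can write

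$$\mathbb E_v\psi(t-\langle v,b\rangle)=|b|^{-1}\int\psi(t')\,\chi\big((t-t')/|b|\big)\,dt'.$$

Expand $\chi$ in $t'$ to order $k+1$ and use the vanishing moments of $\psi$. For $|b|<1$, use $|\psi|\le1$ instead. In both cases,

$$|D(a)|\le CB^{-k-3}.$$

The proxy is $1$-Lipschitz in $a$, so

$$|\mathbb E_sg(y,\xi)-\mathbb E_0g(y,\xi)|\le C(rB)^2B^{-k-3}=Cr^2B^{-k-1}. \tag{11}$$

At $y=s$, the change is exactly $4Z^{-1}r^2\int\psi(t)t^+dt$. By (8) and (10), the optimal base-stock cost under $\mu_s$ therefore satisfies

$$\lambda_s^*\le g_0-c_1r^2 \tag{12}$$

for a constant $c_1>0$.

**Step 4: Information.** Help the learner by revealing whether each period is a balancing period and, if so, revealing $\xi$. Such periods have the same law under every instance. In the other periods, the feedback is a function of $y$ and $a$.

Fix $a\in[\frac1{16},\frac7{16}]$. A masking period with scale $\tau$ has density $2/\tau$ at $a$ provided that

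$$a+(1-\tau)(a-m(y))/\tau\in[0,\tfrac12].$$

This holds if $\tau=1$ or $\tau\ge16|a-m(y)|$. Some available scale $\tau\le r+32|a-m(y)|$ therefore qualifies, and it has probability at least $r/(2\tau)$.

On the support of $D$ we have $|a-m(y)|\le2rB$. So the masking density there is at least $c/(rB^2)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the feedback laws in one period satisfy

$$\mathrm{KL}(\mu_0^y\,\|\,\mu_s^y)\le CrB^2\int D(a)^2\,da\le Cr^2B^{-2k-3}.$$

Since the $\bar s$ lie on a $k$-dimensional lattice,

$$\sum_{s\in\mathcal S}B_s(y)^{-k-1}\le C\qquad\text{for every }y. \tag{13}$$

Let $\mathbb P_0$ and $\mathbb P_s$ be the laws of the whole history, including the learner's randomness. The chain rule and (13) give $\sum_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le CTr^2$.

**Step 5: Conclusion.** In part (a), put $U_s=T^{-1}\sum_tB_s(y_t)^{-k-1}$. In part (b), put $U_s=B_s(\widehat S)^{-k-1}$. In both cases $U_s\in[0,1]$. By (13), Pinsker's inequality and Jensen's inequality,

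$$\frac1{|\mathcal S|}\sum_s\mathbb E_sU_s\le\frac C{|\mathcal S|}+\sqrt{\frac{CTr^2}{|\mathcal S|}}\le Cr^k+C\sqrt{Tr^{k+2}} .$$

Choose $r$ to be the largest power of two with $Tr^{k+2}\le c_2$. For small $c_2$ and large $T$, some $s$ has $\mathbb E_sU_s$ below any prescribed positive constant.

In part (a), $k=n-2$. By (9)–(12), the regret under $\mu_s$ is at least

$$Tr^2(c_1-C\,\mathbb E_sU_s)-1\ge cT^{1-2/n}.$$

In part (b), $k=n-1$. Using $\lambda_s(y)\ge\mathbb E_sg(y,\xi)$ and (10)–(12),

$$\mathbb E_s\operatorname{gap}(\widehat S)\ge r^2(c_1-C\,\mathbb E_sU_s)\ge cT^{-2/(n+1)}.$$

Taking $\widehat S$ to be a uniformly chosen past target gives the bound on arm regret. □
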